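# Unlearnability on a ring is quantized by a compact group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that sees only local statistics misses a global parity, and its KL divergence stalls at $\log 2$. We ask which other values such a plateau can take. We answer this for all translation-invariant, finitely correlated distributions on a ring with a primitive transfer operator. These include ergodic hidden Markov models and injective matrix product states under any uniform on-site measurement. Each such distribution determines a compact group with a nonnegative character $\chi$, and the plateau is the Haar average of $\chi\log\chi$ over a coset fixed by the length $n$. The plateau is the same for all interaction ranges from $O(\log n)$ to $n-O(\log n)$, and for nonlocal interactions among up to $\Theta(n/\log n)$ spins. It equals the long-range conditional mutual information, and minus the constant term of the Shannon entropy. We classify its possible values, which need not be logarithms of integers. For example, the AKLT chain read out in two generic frames hides exactly half a nat.

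---

*Introduction.—* Kumar, Zou, Negari, Melko and Hsieh [1] argued that neural networks cannot tell apart locally indistinguishable (LI) distributions, and formalized this with a local statistical query (SQ) model. Their examples are strong-to-weak spontaneous symmetry breaking (SWSSB) phases [2] and noisy codes. In each, the irreducible loss is $\log 2$ per hidden bit, where the bit is a global charge or a logical operator. This suggests that the plateau in the loss counts sectors. But what fixes its height when no symmetry or code is given in advance, and which heights are possible?

In this work we settle both questions for translation-invariant, finitely correlated distributions on a ring. We show that a typical sample has a *holonomy* $\gamma(x)$ in a compact group, and that

$$p(x)\approx(\text{local Gibbs weight})\times\chi(\gamma(x)).$$

Local statistics determine the first factor and reveal nothing about the second. The plateau is the relative entropy between the measure $\chi\,dg$ and the Haar measure $dg$. Counting sectors is the special case in which $\chi$ takes only one nonzero value.

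The main technical step is to construct a partner of $p$ that has *exactly* the same marginals once any arc of $O(\log n)$ sites is traced out. Because the agreement is exact, our lower bounds need no assumption on coupling strengths, query tolerance or the number of queries.

Several earlier works are close to ours.

- Aragonés-Soria et al. [3] proved that a measured matrix product state (MPS) is quasi-locally Gibbsian under a purity condition. They asked whether purity is necessary for the classical conditional mutual information (CMI) to decay. Their setting is the open chain. We show that on a ring it is necessary, and we compute the CMI when it fails. Other sufficient conditions for decay appear in Ref. [4], and Ref. [5] relates decay to representability by neural networks.
- For hidden Markov models, our criterion for a vanishing plateau is the rank-one condition of Kochman and Reeds [6]. Chigansky and van Handel [7] showed that it characterizes unique ergodicity of the filter.
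- For pure states, Benoist, Pellegrini and Szczepanek [8] found a compact group acting inside the dark subspaces of Ref. [9], and used it to classify invariant measures of quantum trajectories. Our group is a counterpart for general completely positive maps. Our contribution is its relation to the outcome distribution.
- Ref. [10] constructs one-dimensional examples of non-invertible SWSSB. Ref. [11] studies the constant term of the Shannon entropy, and finds plus or minus the logarithm of an integer in its gapped examples.

*Finitely correlated distributions.—* Let $\Sigma$ be a finite alphabet and $V$ the space of Hermitian $D\times D$ matrices. To each $s\in\Sigma$ assign a completely positive map $M_s$ on $V$. Write $M_w=M_{w_1}\cdots M_{w_t}$ for a word $w$. The target on a ring of $n$ sites is

$$p(x)=\frac{\operatorname{Tr}M_x}{Z_n},\qquad x\in\Sigma^n. \tag{1}$$

Here $\operatorname{Tr}$ is the trace of a map on $V$. It is nonnegative, since it equals $\sum_K|\operatorname{tr}K|^2$ over Kraus operators $K$.

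We assume that $M=\sum_sM_s$ is *primitive*. After a rescaling and a change of gauge, this means

$$M(\mathbb 1)=\mathbb 1,\qquad M^t\to J,\qquad J(X)=\operatorname{tr}(\rho X)\,\mathbb 1, \tag{2}$$

for a density matrix $\rho>0$. The maps are fixed as $n\to\infty$, and logarithms are natural.

There are two main special cases:

- *Injective MPS.* Taking $M_s(X)=A_sXA_s^\dagger$ gives $p(x)\propto|\operatorname{tr}A_{x_1}\cdots A_{x_n}|^2$.
- *Hidden Markov models.* Taking $M_s(X)=\sum_{ij}(T_s)_{ij}X_{jj}|i\rangle\langle i|$, with entrywise nonnegative $T_s$, gives $p(x)\propto\operatorname{tr}T_{x_1}\cdots T_{x_n}$.

*Local and blind learners.—* Call a function of $x$ *$\ell$-blind* if it ignores some arc of $\ell$ consecutive sites. We consider two classes of Gibbs distributions $q\propto\exp(-\sum_\alpha h_\alpha)$, with arbitrary real terms $h_\alpha$.

- In $\mathcal L_\ell$, each term is supported on an arc of at most $\ell$ sites.
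- In $\mathcal B_\ell$, each term is $\ell$-blind. Different terms may ignore different arcs.

The class $\mathcal B_\ell$ contains all Hamiltonians of range $n-\ell$. It also contains all Hamiltonians whose terms involve fewer than $\lfloor n/\ell\rfloor$ spins, wherever these lie. It therefore covers both the spatial and the few-body notions of locality in Ref. [1].

*The hidden group.—* Let $\mathcal S$ be the closure of $\{cM_w:c\ge0,\ |w|\ge1\}$, and let $r$ be the smallest rank of a nonzero element of $\mathcal S$. Appendix A shows that $\mathcal S$ contains an idempotent $e$ of rank $r$, and that

$$e\mathcal Se\setminus\{0\}=(0,\infty)\times G$$

for a compact group $G$. The character $\chi(g)=\operatorname{Tr}g$ takes values in $[0,r]$. Words of length $t$ are mapped into a single coset $\beta^tG_0$ of a normal subgroup $G_0$, defined in Lemma 2. Set

$$\boxed{\ \Delta_n=\int_{G_0}\chi(\beta^ng)\log\chi(\beta^ng)\,dg\ } \tag{3}$$

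with normalized Haar measure. The quotient $G/G_0$ is finite and cyclic, so $\Delta_n$ is periodic in $n$.

*Height of the plateau.—* In Appendix C we prove that there is $\ell=O(\log n)$ for which the following statements hold.

*(a) The plateau.* For every class $\mathcal Q$ with $\mathcal L_\ell\subseteq\mathcal Q\subseteq\mathcal B_\ell$,

$$\inf_{q\in\mathcal Q}D_{KL}(p\|q)=\Delta_n+o(1). \tag{4}$$

*(b) What is learned instead.* There is a distribution $\tilde p$ that gives every $\ell$-blind function exactly the same expectation as $p$. Uniformly over $q\in\mathcal B_\ell$,

$$D_{KL}(p\|q)=\Delta_n+D_{KL}(\tilde p\|q)+o(1). \tag{5}$$

Moreover $\sum_x|\tilde p(x)-\operatorname{spr}(M_x)|\to0$, where $\operatorname{spr}$ is the spectral radius. So every asymptotically optimal model replaces the trace in Eq. (1) by the spectral radius.

*(c) CMI and entropy.* Cut the ring into consecutive arcs $A,B_1,C,B_2$, each of length at least $\ell$. Let $\bar s$ be the entropy rate of the infinite chain. Then

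$$I(A:C|B_1B_2)=\Delta_n+o(1),\qquad S(p)=n\bar s-\Delta_n+o(1). \tag{6}$$

*Consequences for local SQ learning.—* An algorithm that makes only $\ell$-blind queries can be given identical answers on $p$ and $\tilde p$, even at zero tolerance. The partner $\tilde p$ is within $O(1/n)$ in KL divergence of a local Gibbs state. If the algorithm learns this simple target with vanishing KL divergence, then its loss on $p$ is $\Delta_n+o(1)$, whatever form its output takes. Conversely, polynomially many spatially local queries at inverse polynomial tolerance suffice to reach this loss (Corollary 6).

Ref. [1] points out that long-range CMI might arise from few-body couplings between distant sites, which a few-body learner could capture. Statements (a) and (c) exclude this for the distributions (1). Few-body learners miss all of the long-range CMI.

*Possible heights.—* Appendix D identifies the pairs $(G,\chi)$ that occur.

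- For a hidden Markov model, $G_0$ is a transitive permutation group on $k\le D$ points, and $\chi$ counts fixed points.
- For an MPS, $G_0$ is an irreducible subgroup of $PU(d)$ with $d\le D$, and $\chi(U)=|\operatorname{tr}U|^2$.
- In general, $G$ acts by automorphisms on a direct sum of $k$ copies of the $d\times d$ matrices, with $kd\le D$. The subgroup $G_0$ fixes only the scalars, and $\chi$ is the character of the action.

Every such action is realized. There is also a gap. If $r=1$, then $\Delta_n=0$ for all $n$. If $r\ge2$ and $|G/G_0|$ divides $n$, then

$$0<\frac{r\log r-r+1}{(r-1)^2}\le\Delta_n\le\log r\le2\log D. \tag{7}$$

For hidden Markov models the lower bound improves to $\log r/(r-1)$, which is attained whenever $r$ is a prime power. For an MPS, $r=1$ is equivalent to the purity condition [12, Prop. A.1].

*A 1d toy model.—* The syndromes of the repetition code at error rate $\epsilon$ have

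$$T_0=\begin{pmatrix}1-\epsilon&0\\0&\epsilon\end{pmatrix},\qquad T_1=\begin{pmatrix}0&\epsilon\\1-\epsilon&0\end{pmatrix}.$$

For $0<\epsilon<1/2$, normalized powers of $T_0$ tend to rank one, so $\Delta_n=0$. At $\epsilon=1/2$ we get $G=\mathbb Z_2$, and Eq. (3) gives the value $\log 2$ of Ref. [1].

Now hide a ball under one of three cups. At each site, apply a uniformly random permutation and report it. Then

$$p(x)=6^{-n}\operatorname{fix}(x_1\cdots x_n),\qquad \Delta_n=\tfrac12\log3 .$$

The target puts half of its weight on the identity holonomy and half on transpositions, so the loss is not a count of sectors. If only transpositions are applied, then $G_0=A_3$. The plateau is then $\log3$ on even rings and $0$ on odd rings.

*The AKLT chain.—* Measure each spin of the AKLT state [13] in the basis of states annihilated by $\hat n\cdot\vec S$, where $\hat n$ runs over an orthonormal frame. Each outcome applies $\hat n\cdot\vec\sigma$ to the bond, which is a rotation by $\pi$. A single frame gives the Klein group and $\Delta_n=\log 4$.

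Next choose between two frames by a fair coin at each site, and record the coin. Then $G=G_0$ is the closed group generated by the six $\pi$-rotations. Frames that share an axis and differ by an irrational multiple of $\pi$ give $O(2)$ and $\Delta_n=1$. Two generic frames give $SO(3)$ and $\Delta_n=1/2$.

The table lists every nonzero plateau of an injective MPS with $D=2$, at lengths divisible by the period. Here $\varphi(u)=u\log u$.

| $G_0$ | $\Delta_n$ |
|---|---|
| dihedral of order $2k$, $k\ge2$ | $\frac1{2k}\sum_{j=0}^{k-1}\varphi\big(2+2\cos\frac{2\pi j}{k}\big)$ |
| $O(2)$ | $1$ |
| tetrahedral | $\frac23\log2$ |
| octahedral | $\frac56\log2$ |
| icosahedral | $\frac2{15}\log2+\frac2{\sqrt5}\log\frac{1+\sqrt5}2$ |
| $SO(3)$ | $\frac12$ |

*Discussions.—* For the distributions (1), the loss of a spatially local learner, the loss of a few-body learner and the long-range CMI converge to one number. That number depends only on a group action, which need not be visible in the tensors.

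The plateau is fragile in one dimension. Suppose readout noise can turn any letter into any other. Then each noisy map dominates a positive multiple of $M$, so its normalized powers tend to rank one by the Perron–Frobenius theorem, and $\Delta_n=0$. The noise-stable plateaus that Ref. [1] finds in two dimensions therefore have no analogue here. Whether they obey a formula like Eq. (3) remains open.

Our results concern optimal Gibbs models and SQ algorithms. That gradient descent on a given network is described by local SQ is the modeling assumption of Ref. [1], which we do not prove. We also give no rate for the $o(1)$ terms.

---

## Appendix A: Construction of the hidden group

### 1. Conventions

Constants $c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the maps $M_s$ unless stated otherwise. The convergence in Eq. (2) is exponential, so $Z_n=1+O(\exp(-cn))$.

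For a positive map $X$, put $\omega(X)=\operatorname{tr}(\rho X(\mathbb 1))=\operatorname{Tr}(XJ)$. The stationary law of the infinite chain is $P(w)=\omega(M_w)$. The norm of a positive map is comparable to that of $X(\mathbb 1)$, and $\rho>0$. Hence, for positive $X$ and $Y$,

$$\|X\|\asymp\omega(X),\qquad\|M_w\|\asymp P(w),\qquad\omega(XJY)=\omega(X)\omega(Y). \tag{A1}$$

Fix $t_0\ge1$ such that $M^t-J/2$ is a positive map for all $t\ge t_0$. Then

$$\sum_{|v|=t}\|XM_vY\|\gtrsim\|X\|\|Y\|\qquad(t\ge t_0). \tag{A2}$$

Each term is $\lesssim P(v)\|X\|\|Y\|$. We will use two consequences:

- Some $v$ of length $t_0$ has $\|XM_vY\|\gtrsim\|X\|\|Y\|$.
- For every $t\ge t_0$, the words of length $t$ with $\|XM_vY\|\ge cP(v)\|X\|\|Y\|$ have total probability at least $c$.

### 2. The group and its grading

The first lemma is the usual minimal-rank argument for matrix semigroups.

**Lemma 1.** *The semigroup $\mathcal S$ contains an idempotent $e$ of rank $r$, and $e\mathcal Se\setminus\{0\}=(0,\infty)\times G$ for a compact subgroup $G$ of $GL(eV)$.*

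*Proof.* Take $X\in\mathcal S$ of rank $r$. Since $\operatorname{Tr}(XM^t)\to\omega(X)>0$, some $Y=XM_z$ has positive trace. Then $Y^2\ne0$, so $Y$ and $Y^2$ both have rank $r$. Hence $V=\operatorname{ran}Y\oplus\ker Y$. Let $e$ project onto the first summand along the second.

Consider the semigroup of nonzero $N\in\mathcal S$ with $N=eNe$. It contains $Y$, and its elements are invertible on $eV$ by minimality of $r$. Its elements of norm one form a compact set, so $|\det N|_{eV}|\asymp\|N\|^r$. The elements with $|\det N|_{eV}|=1$ thus form a nonempty compact subsemigroup $G$ of $GL(eV)$. Such a semigroup is a group. In particular $e\in G\subset\mathcal S$, and the claim follows. ∎

From now on we use an inner product on $V$ for which $e$ is an orthogonal projection and $G$ acts orthogonally on $eV$. Every nonzero $N\in e\mathcal Se$ is then $\|N\|\,[N]$ with $[N]\in G$. Both factors are multiplicative.

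Put $g(z)=[eM_ze]$ when $eM_ze\ne0$. For $t\ge t_0$ let

$$\Gamma_t=\{g(z):|z|=t\},$$

which is nonempty by Eq. (A2). Choose words $u_j$ and numbers $c_j>0$ with $c_jM_{u_j}\to e$. Replacing $u_j$ by its $t_0$-th power, we may assume $|u_j|\ge t_0$. Padding words with $u_j$ shows that $\bigcup_t\Gamma_t$ is dense in $G$, and that

$$g(zu_jz')\to g(z)g(z'). \tag{A3}$$

**Lemma 2.** *Let $G_0$ be the closed subgroup generated by all $a^{-1}a'$ with $a,a'$ in a common $\Gamma_t$.*

1. *$G_0$ is normal, and there is $\beta\in G$ with $\Gamma_t\subset\beta^tG_0$ for all $t\ge t_0$.*
2. *The $G_0$-fixed vectors of $eV$ form a line $W$. It is fixed by $G$ and spanned by $e(\mathbb 1)$.*
3. *Let $\pi$ be a finite-dimensional unitary representation of $G$ with no nonzero $G_0$-fixed vector. For some $t$, the average of $\pi$ over $\Gamma_t$ has norm less than one.*

*Proof.* (1) Let $a=g(z)$ and $a'=g(z')$ with $|z|=|z'|$, and let $b=g(z'')$. Then

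$$b^{-1}a^{-1}a'b=\lim_jg(zu_jz'')^{-1}g(z'u_jz'')\in G_0 .$$

Normality follows because such $b$ are dense.

Let $\bar\Gamma_t$ be the single image of $\Gamma_t$ in $G/G_0$. By Eq. (A3), $\bar\Gamma_t\bar\Gamma_{t'}$ depends only on $t+t'$. These elements therefore commute, and $\bar\Gamma_{t+1}\bar\Gamma_t^{-1}$ is a constant $\bar\beta$. So $\bar\Gamma_t=\alpha\bar\beta^t$ for some $\alpha$. Both $g(u_j)$ and $g(u_ju_j)$ tend to the identity. Hence $\alpha=\bar\Gamma_{|u_j|}^2\bar\Gamma_{2|u_j|}^{-1}$ is the identity.

(2) Each $g(\mathbb 1)$ is a nonzero positive semidefinite matrix. So $\int_Gg(\mathbb 1)\,dg$ is a nonzero $G$-fixed vector. The space $W$ is $G$-invariant by normality. On $W$, the map $eM^te$ acts as $\beta^t$ times the scalar $\sum_{|z|=t}\|eM_ze\|$, which is at least $c$. Its limit $eJe$ is therefore invertible on $W$. But $eJe$ has rank one, with range spanned by $e(\mathbb 1)$.

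(3) For a finite family $\Gamma$ in $G$, let $F(\Gamma)$ be the space of vectors $v$ for which $\pi(a)v$ is the same for all $a\in\Gamma$. Its dimension cannot increase under a small enough perturbation of the family.

Choose $t$ to minimize $\dim F(\Gamma_t)$. For any $t'\ge t_0$ and large $j$, Eq. (A3) gives

$$\dim F(\Gamma_{t'+|u_j|+t})\le\dim F(\Gamma_{t'}\Gamma_t).$$

Also $F(\Gamma_{t'}\Gamma_t)\subseteq F(\Gamma_t)$, so these two spaces are equal by minimality. For $v\in F(\Gamma_t)$ and $a\in\Gamma_t$, the vector $\pi(a)v$ thus lies in every $F(\Gamma_{t'})$. It is $G_0$-fixed, so $v=0$. Strict convexity of the norm now gives the claim. ∎

Let $\Pi$ be the orthogonal projection onto $W$. By part 2, $\int_{G_0}\beta^ng\,dg=\Pi$. In particular, $\chi$ has mean one on each coset $\beta^nG_0$.

## Appendix B: Long words have almost minimal rank

Write $\sigma_k$ for the $k$-th largest singular value, with $\sigma_k=0$ for $k>\dim V$. The use of exterior powers in the next proof follows Refs. [8, 12].

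**Lemma 3.** $\sum_{|w|=t}\sigma_{r+1}(M_w)\lesssim\exp(-ct)$.

*Proof.* Put $f(w)=\|\wedge^{r+1}M_w\|^{1/(r+1)}$. Then $f$ is submultiplicative, and $\sigma_{r+1}(M_w)\le f(w)\lesssim P(w)$. The sums $F_t=\sum_{|w|=t}f(w)$ are bounded and submultiplicative. It suffices to find one $t$ with $F_t<1$.

Fix $\delta>0$. Since $e$ has rank $r$, some $u=u_j$ has $P(u)>0$ and $f(u)\le\delta P(u)$. Consider words made of $k$ cells, each consisting of $t_0$ letters followed by a slot of length $|u|$. Let $a_i$ be the probability that none of the first $i$ slots reads $u$.

By the choice of $t_0$, we have $a_i-a_{i+1}\ge a_iP(u)/2$. Hence $P(u)\sum_ia_i\le2$ and $a_k\to0$. Splitting each word at its first slot equal to $u$ gives

$$F_{k(t_0+|u|)}\lesssim a_k+\sum_{i<k}a_if(u)\le a_k+2\delta .$$

The implied constant does not depend on $u$ or $k$. Take $\delta$ small, and then $k$ large. ∎

For each $w$ with $P(w)>0$, apply Eq. (A2) twice to choose words $a_w,b_w$ of length $t_0$ such that $K_w=eM_{a_wwb_w}e$ has $\|K_w\|\asymp P(w)$. Let $K_w^{-1}$ be its inverse in $e\mathcal Se$, whose norm is $1/\|K_w\|$. Define two elements of $\mathcal S$:

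$$L_w=M_wM_{b_w}K_w^{-1},\qquad R_w=eM_{a_w}M_w. \tag{B1}$$

**Lemma 4.** *We have $\|L_w\|\asymp1$, $\|R_w\|\asymp P(w)$ and $\|M_w-L_wR_w\|\lesssim\sigma_{r+1}(M_w)$.*

*Proof.* The upper bounds on the first two norms are immediate. The lower bounds follow from $eM_{a_w}L_w=e$ and $R_wM_{b_w}e=K_w$.

Put $X=eM_{a_w}$ and $Y=M_{b_w}e$, and define

$$\Phi(N)=N-NY(XNY)^{-1}XN,$$

with the inverse taken on $eV$. This map is homogeneous of degree one, and $\Phi(M_w)=M_w-L_wR_w$. It vanishes on every $N$ of rank at most $r$ in its domain, because then $\operatorname{ran}N=\operatorname{ran}(NY)$.

At $N_0=M_w/\|M_w\|$ the inverse has norm $O(1)$. So $\Phi$ is defined and $O(1)$-Lipschitz on a ball of radius $c$ around $N_0$. The distance from $N_0$ to the maps of rank at most $r$ is $\sigma_{r+1}(N_0)$. If this distance is below $c$, the Lipschitz bound gives the claim. Otherwise $\|\Phi(N_0)\|=O(1)$ does. ∎

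## Appendix C: The exact partner and the plateau

**Theorem 5.** *There is $\ell=O(\log n)$ such that, for all large $n$, some distribution $\tilde p$ has the following properties.*

1. *Every $\ell$-blind function has the same expectation under $p$ and $\tilde p$.*
2. *$\sum_x|\tilde p(x)-\operatorname{spr}(M_x)|=O(1/n)$.*
3. *Some $q_0\in\mathcal L_\ell$ has $D_{KL}(\tilde p\|q_0)=O(1/n)$. Its Hamiltonian has at most $n$ terms, each bounded by $n^2$.*
4. *We have $p\le(r+1)\tilde p$. For every continuous $F$ on $[0,\infty)$,*
$$\mathbb E_{\tilde p}\,F(p/\tilde p)=\int_{G_0}F(\chi(\beta^ng))\,dg+o(1).$$

The proof occupies the next four subsections.

### 1. Typical samples and their holonomy

Put $\eta=n^{-5}$. By Lemmas 3 and 4, we can choose $b=\Theta(\log n)$ such that, for all $t\ge b$,

$$\sum_{|w|=t,\ P(w)>0}\|M_w-L_wR_w\|\le\eta^5,\qquad\|M^t-J\|\le\eta. \tag{C1}$$

Let $m=\lfloor n/2b\rfloor$ and $\ell=6b$. Cut the ring into $2m$ blocks with lengths in $[b,2b]$, and write $x=w_1y_1\cdots w_my_m$, with indices modulo $m$. Every arc of length $\ell$ contains a whole $y$-block. Every triple $w_iy_iw_{i+1}$ occupies at most $\ell$ sites.

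When $P(w_i)$ and $P(w_{i+1})$ are positive, define

$$N_i=R_{w_i}M_{y_i}L_{w_{i+1}}\in e\mathcal Se,\qquad\lambda_i=\|N_i\|.$$

When $\lambda_i>0$, put $g_i=[N_i]$. By Eq. (B1) and Lemma 2(1),

$$g_i=g(a_{w_i}w_iy_iw_{i+1}b_{w_{i+1}})\,[K_{w_{i+1}}]^{-1}\in\beta^{|w_i|+|y_i|}G_0 .$$

Call $w$ *good* if $P(w)>0$ and $\|M_w-L_wR_w\|\le\eta^4P(w)$. Call the $i$-th triple good if $w_i$ and $w_{i+1}$ are good and $\lambda_i\ge\eta P(w_i)P(y_i)>0$. Let $\Omega$ be the set of $x$ whose triples are all good. On $\Omega$ define

$$Q(x)=\prod_i\lambda_i,\qquad\gamma(x)=g_1\cdots g_m\in\beta^nG_0 .$$

We first bound the complement of $\Omega$. By Eq. (C1), the bad words of any one block length have total probability at most $\eta$. If a triple is bad although $w_i$ and $w_{i+1}$ are good, then

$$\|M_{w_iy_iw_{i+1}}\|\le\|L_{w_i}N_iR_{w_{i+1}}\|+O\big(\eta^4P(w_i)P(y_i)P(w_{i+1})\big)\lesssim\eta P(w_i)P(y_i)P(w_{i+1}).$$

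So for each $i$, these norms sum to $O(\eta)$ over all bad triples. The spectral radius is invariant under cyclic shifts of $x$ and is bounded by the norm. Also $\operatorname{Tr}M_x\le D^2\operatorname{spr}(M_x)$. A union bound gives

$$p(\Omega^c)\lesssim\sum_{x\notin\Omega}\operatorname{spr}(M_x)\lesssim m\eta. \tag{C2}$$

Next we evaluate $M_x$ on $\Omega$. Factor $M_w=\hat L_w\hat R_w$ exactly through $eV\oplus V$, by

$$\hat L_w(\xi,\zeta)=L_w\xi+\eta^2\zeta,\qquad\hat R_wv=\big(R_wv,\ \eta^{-2}(M_w-L_wR_w)v\big).$$

For a good triple,

$$\hat R_{w_i}M_{y_i}\hat L_{w_{i+1}}=N_i\oplus0+O\big(\eta^2P(w_i)P(y_i)\big)=\lambda_i\big(g_i\oplus0+O(\eta)\big).$$

The product of these $m$ maps is $Q(x)\big(\gamma(x)\oplus0+O(m\eta)\big)$. It has the same nonzero eigenvalues as $M_x$, with multiplicity. The matrix $\gamma(x)\oplus0$ is normal. By the Bauer–Fike bound and continuity of eigenvalues, the perturbed matrix has $r$ eigenvalues within $O(m\eta)$ of the unit circle, and the rest are within $O(m\eta)$ of zero. Uniformly on $\Omega$, therefore,

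$$\operatorname{Tr}M_x=Q(x)\big(\chi(\gamma(x))+O(m\eta)\big),\qquad\operatorname{spr}(M_x)=Q(x)\big(1+O(m\eta)\big). \tag{C3}$$

### 2. The partner

Fix good words $w_1,\dots,w_m$. Under the weight $Q\,1_\Omega$ the blocks $y_i$ are then independent. The law $\nu_i$ of $y_i$ is $\lambda_i/\Lambda_i$ on the values that make the triple good, where $\Lambda_i$ normalizes. By Eq. (C1) and the definition of a good triple,

$$\sum_{y_i\text{ good}}\lambda_ig_i=R_{w_i}JL_{w_{i+1}}+O(\eta P(w_i)).$$

The left side has norm $\Lambda_i$, attained on $W$. The first term on the right has rank one, and its norm is $\asymp P(w_i)$ by Eq. (A1) and Lemma 4. Hence $\Lambda_i\asymp P(w_i)$, and $\bar g_i=\mathbb E_{\nu_i}g_i$ is within $O(\eta)$ of a map of rank one.

The map $\bar g_i$ is the direct sum of the identity on $W$ and a contraction on $W^\perp$. Its second singular value is thus

$$\|\bar g_i-\Pi\|=O(\eta). \tag{C4}$$

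We now remove from $p$ the top term of an Efron–Stein decomposition [14]. Define

$$\tilde p(x)=p(x)-\frac{1_\Omega(x)\,Q(x)}{Z_n}\operatorname{Tr}\prod_{i=1}^m(g_i-\bar g_i). \tag{C5}$$

The subtracted term sums to zero over any single block $y_i$ when the other blocks are fixed. Indeed, $y_i$ enters only through $\lambda_i(g_i-\bar g_i)$ and the goodness of the $i$-th triple. So $\tilde p$ has total mass one and agrees with $p$ on all $\ell$-blind functions.

Since $\prod_i(g_i-\Pi)=\gamma-\Pi$, Eq. (C4) shows that the trace in Eq. (C5) equals $\chi(\gamma)-1+O(m\eta)$. With Eq. (C3), this gives

$$\tilde p=Q\,(1+O(m\eta)),\qquad p/\tilde p=\chi(\gamma)+O(m\eta)\qquad\text{on }\Omega. \tag{C6}$$

Off $\Omega$ we have $\tilde p=p$. Thus $\tilde p\ge0$, which proves part 1, and $p\le(r+1)\tilde p$. Part 2 follows from Eqs. (C2), (C3) and (C6). We also obtain $\sum_\Omega Q=1+O(m\eta)$.

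### 3. The local Gibbs model

Let $\psi_i=\max\{\lambda_i,\exp(-n^2)\}$ if the $i$-th triple is good, and $\psi_i=\exp(-n^2)$ otherwise. Take $q_0\propto\prod_i\psi_i$, which lies in $\mathcal L_\ell$. Since $\lambda_i=O(1)$, its partition function is at most

$$\sum_\Omega Q+\exp(O(n)-n^2)=1+O(m\eta).$$

So $\log(\tilde p/q_0)\le O(m\eta)$ on $\Omega$, and $\log(\tilde p/q_0)\le mn^2+1$ everywhere. By Eq. (C2), $D_{KL}(\tilde p\|q_0)=O(n^4\eta)=O(1/n)$. This proves part 3.

### 4. Equidistribution of the holonomy

By Eqs. (C2) and (C6), it remains to show the following. Under the normalized weight $Q\,1_\Omega$, the expectation of any continuous function of $\gamma$ differs by $o(1)$ from its Haar average over $\beta^nG_0$. As in the Kawada–Itô theorem [15], the Peter–Weyl theorem reduces this to a fixed irreducible unitary representation $\pi$ of $G$. Constants in this subsection may depend on $\pi$.

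If $\pi$ is trivial on $G_0$, both averages equal $\pi(\beta^n)$. Otherwise $\pi$ has no nonzero $G_0$-fixed vector, by normality, and the Haar average vanishes. Since the $y_i$ are conditionally independent and $m\to\infty$, it suffices to prove

$$\|\mathbb E_{\nu_i}\pi(g_i)\|\le1-c \tag{C7}$$

for large $n$, uniformly in $i$ and in the good words $w=w_i$ and $w'=w_{i+1}$.

By Lemma 2(3), there are $\kappa>0$ and a finite set $\mathcal Z$ of words of a common length such that the average of $\pi(g(z))$ over $\mathcal Z$ has norm at most $1-2\kappa$. We consider blocks of the form

$$y=v\,u_j\,z\,u_j\,v',\qquad z\in\mathcal Z,$$

where $j$ will be fixed independently of $n$.

By Eq. (A2), choose $v$ of length $t_0$ so that $X=R_wM_ve$ has $\|X\|\gtrsim P(w)$. For large $n$, the remaining length $|v'|$ exceeds $t_0$. So there is a set $U$ of words $v'$, with $P(U)\ge c$, on which $Y_{v'}=eM_{v'}L_{w'}$ has $\|Y_{v'}\|\gtrsim P(v')>0$.

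Put $\delta_j=\|c_jM_{u_j}-e\|$. For $z\in\mathcal Z$ and $v'\in U$,

$$c_j^2N_i=X\,(eM_ze)\,Y_{v'}+O\big(\delta_jP(w)P(v')\big).$$

The main term lies in $e\mathcal Se$ and has norm $\gtrsim P(w)P(v')$. None of these constants depends on $j$. For small $\delta_j$ it follows that

$$g_i=[X]\,g(z)\,[Y_{v'}]+O(\delta_j).$$

Now fix $j$ so large that, for each $v'\in U$, the average of $\pi(g_i)$ over $z\in\mathcal Z$ has norm at most $1-\kappa$. With this $j$, we have $\lambda_i\gtrsim P(w)P(v')\ge P(w)P(y)$. So these triples are good for large $n$, and $\nu_i(y)\ge c'P(v')$ for a constant $c'>0$.

Thus $\nu_i$ dominates the measure that gives each such $y$ the weight $c'P(v')$. This measure has mass $c'|\mathcal Z|P(U)\gtrsim1$, and its normalized average of $\pi(g_i)$ has norm at most $1-\kappa$. This proves Eq. (C7) and completes the proof of Theorem 5. ∎

### 5. Loss, CMI and entropy

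**Corollary 6.** *Statements (a), (b) and (c) hold. Moreover:*

1. *For arbitrary distributions $q$, if $D_{KL}(\tilde p\|q)\to0$, then $D_{KL}(p\|q)=\Delta_n+o(1)$.*
2. *The loss $\Delta_n+o(1)$ is attainable with $\operatorname{poly}(n)$ queries on arcs of length $\ell$, at tolerance $1/\operatorname{poly}(n)$.*

*Proof.* Theorem 5(4) with $F(u)=u\log u$ gives $D_{KL}(p\|\tilde p)=\Delta_n+o(1)$. Put $\varepsilon=D_{KL}(\tilde p\|q)$. The negative part of $\log(\tilde p/q)$ has $\tilde p$-mean at most $\frac12\|\tilde p-q\|_1$. Pinsker's inequality then gives

$$\big|D_{KL}(p\|q)-D_{KL}(p\|\tilde p)\big|\le(r+1)\,\mathbb E_{\tilde p}\big|\log(\tilde p/q)\big|\le(r+1)\big(\varepsilon+\sqrt{2\varepsilon}\big).$$

This proves item 1. In particular $D_{KL}(p\|q_0)=\Delta_n+o(1)$.

For $q\in\mathcal B_\ell$, Theorem 5(1) gives $\mathbb E_p\log q=\mathbb E_{\tilde p}\log q$. As in Csiszár's Pythagorean identity [16],

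$$D_{KL}(p\|q)=S(\tilde p)-S(p)+D_{KL}(\tilde p\|q).$$

Taking $q=q_0$ shows that $S(\tilde p)-S(p)=\Delta_n+o(1)$. This proves Eqs. (4) and (5), and Theorem 5(2) completes (b).

For item 2, estimate all $n|\Sigma|^\ell=\operatorname{poly}(n)$ marginal probabilities on arcs of length $\ell$, to tolerance $n^{-4}|\Sigma|^{-\ell}$. This determines $\mathbb E_p\log q$ to within $1/n$ for every $q\in\mathcal L_\ell$ with at most $n$ terms bounded by $n^2$. Output the maximizer of the estimate. Its loss is at most $D_{KL}(p\|q_0)+2/n$.

For the CMI, put $B=B_1B_2$. By the chain rule, $I(A:C|B)$ is the infimum of $D_{KL}(p\|q)$ over $q\propto\exp(-h_{AB}-h_{BC})$. This class lies between $\mathcal L_\ell$ and $\mathcal B_\ell$, so Eq. (4) applies.

For the entropy, let $S_t$ be the entropy of $P$ on words of length $t$. By stationarity, $S_t-t\bar s$ is nondecreasing. Eq. (A1) gives $P(zz')\lesssim P(z)P(z')$, so $S_{t+t'}\ge S_t+S_{t'}-O(1)$. Hence $S_t-t\bar s$ is bounded and has a limit $E$.

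Take the four arcs to have length $n/4+O(1)$. Up to factors $1+O(\exp(-cn))$, the marginals of $p$ on the arcs $AB$ and $BC$ equal $P$, and its marginal on $B$ equals $P\otimes P$. Therefore

$$S(p)=S(AB)+S(BC)-S(B)-I(A:C|B)=n\bar s+2E-2E-\Delta_n+o(1).\qquad∎$$

## Appendix D: Classification of the plateaus

Let $\mathcal N_{k,d}$ be the direct sum of $k$ copies of the complex $d\times d$ matrices. We use a theorem of Choi and Effros [17, Thm. 3.1]: the range of a unital completely positive idempotent $e$ on a $C^*$-algebra is a $C^*$-algebra under the product $e(XY)$, with its original involution, norm and matrix order.

**Theorem 7.** *There are $k,d$ with $kd\le D$ and $r=kd^2$, and an identification of $eV$ with the Hermitian part of $\mathcal N_{k,d}$, such that:*

1. *$G$ acts by $*$-automorphisms, and $G_0$ fixes only the scalars.*
2. *$G/G_0$ is a finite cyclic group generated by $\beta G_0$.*
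3. *$d=1$ for a hidden Markov model, and $k=1$ for an MPS.*

*Conversely, let $G$ be a closed subgroup of $\operatorname{Aut}\mathcal N_{k,d}$, with a closed normal subgroup $G_0$ and an element $\beta$ satisfying 1 and 2. Then $(G,G_0,\beta)$ arises from a primitive model with $D=kd$. The model can be taken to be a hidden Markov model if $d=1$, and an MPS if $k=1$.*

*Proof.* Put $f=e(\mathbb 1)$. By positivity, every matrix in $eV$ lies between two multiples of $f$, so it is supported on the range $\mathcal K$ of $f$. Restrict $e$ and $G$ to matrices on $\mathcal K$, and conjugate them by $X\mapsto f^{-1/2}Xf^{-1/2}$. By Lemma 2(2), the resulting completely positive maps are unital. The complexified range of $e$ is then a $C^*$-algebra $\mathcal N$.

Each $g\in G$ is unital and completely positive on $\mathcal N$, and so is its inverse. The Kadison–Schwarz inequality for both maps shows that $g$ is a $*$-automorphism. By Lemma 2(2), $G_0$ fixes only the scalars. It must therefore permute the simple summands transitively, so $\mathcal N=\mathcal N_{k,d}$.

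The identity of $\mathcal N$ is a sum of $kd$ minimal projections. As matrices on $\mathcal K$, these are positive with norm one, so each has trace at least one. Thus $kd\le\dim\mathcal K\le D$.

The powers of $\beta$ are dense in $G/G_0$, which is therefore abelian. Choose a $G$-invariant complement to $\operatorname{Lie}G_0$ in $\operatorname{Lie}G$. It is isomorphic to $\operatorname{Lie}(G/G_0)$, so $G$ acts trivially on it. Each of its elements is a derivation $i[X,\cdot\,]$, for a unique Hermitian $X$ that is traceless in every summand. By uniqueness, $X$ is $G_0$-fixed. It is therefore scalar, and so zero. This shows that $G/G_0$ is finite, and hence cyclic.

For a hidden Markov model, $eV$ consists of diagonal matrices, so $\mathcal N$ is commutative. For an MPS, every element of $\mathcal S$ has the form $X\mapsto AXA^\dagger$. Then $\mathcal N$ is the full matrix algebra on $\mathcal K$.

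For the converse, choose $g_0=1,g_1,\dots,g_N$ generating a dense subgroup of the compact Lie group $G_0$. Let $e$ be the block-diagonal projection of the $kd\times kd$ matrices onto $\mathcal N_{k,d}$. Set

$$M_s=\frac{\beta g_se}{N+1},\qquad s=0,\dots,N.$$

On $\mathcal N_{k,d}$, the map $M$ is an average of trace-preserving Hilbert–Schmidt isometries. An eigenvector with eigenvalue of modulus one must have the same image under all of them. It is then $G_0$-fixed, hence scalar. So Eq. (2) holds with $\rho=\mathbb 1/kd$.

Here $\mathcal S=[0,\infty)\,G$. The quotients $a^{-1}a'$ of Lemma 2 lie in $G_0$ and include every $g_s$, so the construction returns $G_0$ and $\beta G_0$. If $d=1$, the maps are multiples of permutations of the diagonal. If $k=1$, they are multiples of unitary conjugations. ∎

**Corollary 8.** *If $r=1$, then $\Delta_n=0$. If $r\ge2$ and $|G/G_0|$ divides $n$, then Eq. (7) holds. For hidden Markov models one then has $\Delta_n\ge\log r/(r-1)$, with equality for the affine group of a field with $r$ elements.*

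*Proof.* If $r=1$, then $eV=W$ and $\chi=1$.

Now let $r\ge2$. On $G_0$ we have $0\le\chi\le r$ and $\int\chi=1$. Together with $r\le D^2$, this gives the upper bounds. The representation contains the trivial one exactly once and has dimension at least two, so $\int\chi^2\ge2$. The function

$$\frac{u\log u-u+1}{(u-1)^2}=\int_0^1\frac{1-s}{1+s(u-1)}\,ds$$

is decreasing in $u\ge0$. So $\Delta_n=\int(\chi\log\chi-\chi+1)$ is at least its value at $u=r$ times $\int(\chi-1)^2$, and the last integral is at least one.

For a hidden Markov model, $\chi$ is an integer in $[0,r]$. Hence $\chi\log\chi\ge\frac{\log r}{r-1}\,\chi(\chi-1)$, and $\int\chi(\chi-1)\ge1$. The affine group has order $r(r-1)$, and only its identity fixes more than one point. This gives equality. ∎

Finally we evaluate the table. For an MPS with $D=2$ and $r>1$, the group $G_0$ is a closed subgroup of $PU(2)=SO(3)$ that fixes no nonzero vector of $\mathbb R^3$. These are exactly the groups listed. A rotation by $\theta$ has $\chi=2+2\cos\theta$, and the entries for finite groups are sums over conjugacy classes.

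For the two continuous groups, use

$$\log(2+2\cos\theta)=2\sum_{j\ge1}(-1)^{j+1}\frac{\cos j\theta}{j}.$$

Half of $O(2)$ consists of $\pi$-rotations, on which $\chi=0$. The other half has uniform $\theta$. Hence

$$\Delta_n=\frac12\int_0^{2\pi}(2+2\cos\theta)\log(2+2\cos\theta)\,\frac{d\theta}{2\pi}=1 .$$

On $SO(3)$ the angle has density $(1-\cos\theta)/2\pi$, so

$$\Delta_n=\int_0^{2\pi}(1-\cos2\theta)\log(2+2\cos\theta)\,\frac{d\theta}{2\pi}=\frac12 .$$
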